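\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\PP}{\mathbf P^1}
\newcommand{\B}{\mathcal B}
\newcommand{\Ex}{\mathcal E}
\newcommand{\I}{\mathcal I}
\newcommand{\im}{\mathrm i}
\newcommand{\de}{\mathrm d}
\newcommand{\supp}{\operatorname{supp}}

\title{The Fate of the Perron Eigenvector inside the\\ Spectral Band of Weighted Sparse Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cavity method predicts an extended top eigenvector for sparse random graphs, often at an energy inside the spectral band. We determine whether such an embedded state can exist. We treat Erd\H{o}s--R\'enyi graphs of fixed mean degree and random graphs with prescribed bounded degrees (maximal degree at least three), with bounded i.i.d.\ non-zero weights and bounded i.i.d.\ potentials. We prove that the limiting spectral measure of the constant vector, or of any bounded local observable, has no atom in the open band, except possibly at the countably many energies that are eigenvalues of finite subtrees with positive probability. For the Anderson model on a random regular graph with uniform disorder there are no exceptions. We also prove that the top eigenpair cavity equations have no normalisable solution in the open band (its centre excluded if the potential is constant). For the Erd\H{o}s--R\'enyi adjacency matrix with large fixed mean degree $c$, the Perron vector becomes a resonance: a window of half-width $e^{-\gamma c^2}$ carries a fraction at least $1-4/c$ of the constant vector, while asymptotically no eigenvector in it carries more than $c^{-c^2/5}$.
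\end{abstract}

\tableofcontents

\section{Introduction}

The top eigenvector of a graph ranks its nodes, governs the onset of linear instabilities, and is the ground state of a particle hopping along the edges. In a dense Erd\H{o}s--R\'enyi graph this Perron vector is almost constant, and its eigenvalue is an outlier close to the mean degree \cite{FK}. At fixed mean degree $c$ the largest eigenvalue diverges \cite{KS}, and the extreme eigenvectors are localised near vertices of large degree \cite{HM}. These results do not say what has become of the extended state. It is no longer at the top, but it could still be present at an eigenvalue close to $c$, embedded in the rest of the spectrum.

The cavity method suggests that it is. Equations for an extended top eigenpair were derived by Kabashima and collaborators \cite{KTW,KT}. Susca, Vivo and K\"uhn \cite{SVK} developed them for general weighted graphs and solved them by population dynamics. For Poisson degrees of parameter $4$, truncated at $16$, they found $\lambda\approx5.254$ with unit weights and $\lambda\approx10.84$ with weights uniform on $[1,3]$, in agreement with the diagonalisation of finite samples. Both values lie well inside the limiting spectrum, whose upper edges are $2\sqrt{15}\approx7.75$ and $6\sqrt{15}\approx23.2$.

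Biroli, Semerjian and Tarzia \cite[Section 5]{BST} met the same situation in the Anderson model on a random regular graph. Beyond a critical disorder the isolated eigenvalue enters the band, yet the cavity method still returns a value for it. They left the meaning of this value open, and suggested that one extended state might survive among the localised ones. More recently, Tapias, Gr\"uger, K\"uhn and Sollich \cite{TGKS} showed numerically that, at strong disorder, the value is not the top eigenvalue. To our knowledge, it has remained open whether it belongs to an eigenvector at all.

Rigorous work on the limiting tree has concentrated on the spectral measure of a single site and its mean, the density of states; see \cite{Bor} for a survey. Its atoms were described by Salez \cite{Sal}, a continuous part was found in \cite{BSV}, and the emergence of an absolutely continuous part is studied in \cite{AB,Sharp}. One embedded eigenvalue is invisible in this measure. Spectral averaging \cite{SW} does not help either. It gives information about almost every energy, whereas the candidate energy is deterministic, and an unweighted graph has no continuous parameter to average over.

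Here we show that, away from eigenvalues of finite subtrees, no eigenvector in the band has a macroscopic overlap with the constant vector, or with any other local observable. In particular, the state coupled to a uniform field that was envisaged in \cite{BST} does not exist inside the band. For Erd\H{o}s--R\'enyi graphs without potential we also bound the overlap at the non-zero exceptional energies. For unit weights and large $c$ we exhibit the resonance that replaces the Perron vector.

The proof turns the cavity method against the hypothetical state. An embedded eigenvector would generate real cavity fields, and its components would be ratios $H/\Omega$. Inside the band, $\Omega$ is close to zero with probability at least linear in the distance, and $H$ cannot vanish along with it. Hence the vector cannot be normalised. Heavy tails of real cavity fields have been familiar in physics since \cite{AAT}. The difficulty is to prove them at \emph{every} energy, for possibly discrete disorder, and without any contraction property of the recursion. We combine the second moment method on trees \cite{Ly} with Li's theorem on the Fourier decay of Furstenberg measures \cite{Li}, which builds on \cite{BD}. The resulting regularity statement is a tool, akin to the results in \cite{AB,Sharp}; our main claims concern eigenvectors.

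Section \ref{sec:form} defines the ensembles and states the results. Section \ref{sec:cav} analyses real cavity fields inside the band. Section \ref{sec:eig} derives such fields from the eigenvectors of the matrix. Section \ref{sec:app} treats Erd\H{o}s--R\'enyi graphs and the examples of \cite{SVK}, and Section \ref{sec:con} concludes. Appendix \ref{app} proves a smoothing lemma.

\section{Formulation of the problem}\label{sec:form}

We consider the symmetric $N\times N$ matrix
\begin{equation}
J_{ij}=c_{ij}K_{ij}+V_i\,\delta_{ij},
\end{equation}
where $(c_{ij})$ is the adjacency matrix of one of the following graphs.
\begin{itemize}
\item The Erd\H{o}s--R\'enyi graph $G(N,c/N)$ with fixed $c>0$. Here the degree law $p$ is Poisson with mean $c$, and $k_{\max}=\infty$.
\item A uniform simple graph with prescribed degrees, all at most $k_{\max}$, whose empirical law converges to $p$. Here $3\le k_{\max}<\infty$ and $p(k_{\max})>0$.
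\end{itemize}
The weights $K_{ij}=K_{ji}$ are i.i.d., bounded and almost surely non-zero, and $\zeta=\operatorname{ess\,sup}|K|$. The potentials $V_i$ are i.i.d.\ and bounded. Graph, weights and potentials are independent. The case $V=0$ is the setting of \cite{SVK}.

The local limit is the weighted Galton--Watson tree $T$ whose root $o$ has degree law $p$ and whose other vertices have $k$ children with probability
\[
r_k=\frac{(k+1)p(k+1)}{\sum_j jp(j)} .
\]
A \emph{half-tree} is defined in the same way, except that its root also has offspring law $(r_k)$. The \emph{branches} of a vertex are the rooted trees left when it is removed. Given the degree of $o$, its branches are independent half-trees.

The \emph{band} is the open set
\begin{equation}
\B=\{\lambda\in\R:\ \operatorname{dist}(\lambda,\supp V)<2\zeta\sqrt{k_{\max}-1}\,\},
\end{equation}
from which we delete the point $V_0$ if $V$ is almost surely equal to $V_0$. When $\supp V$ is a point or an interval, the closure of $\B$ is the support of the limiting density of states; we shall not need this standard fact. For Erd\H{o}s--R\'enyi graphs with $V=0$ we have $\B=\R\setminus\{0\}$.

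The \emph{exceptional set} $\Ex$ consists of the $\lambda$ that are, with positive probability, eigenvalues of the restriction of $J$ to a finite subtree of $T$. It is countable. A non-zero polynomial in independent atomless variables almost surely does not vanish, so $\Ex=\emptyset$ if $V$ has no atoms, and $\Ex=\{0\}$ if $V=0$ and $K$ has no atoms. For adjacency matrices, $\Ex$ consists of algebraic integers.

A \emph{local observable} $s$ is a bounded measurable real function of the ball of some fixed radius around a vertex, including its weights and potentials. It defines a vector $\bm s=(s_i)_{i\le N}$. The main example is $s=1$. If $(\lambda_\alpha,\bm v_\alpha)$ are orthonormal eigenpairs of $J$, put
\begin{equation}
\mu_{s,N}=\frac1N\sum_\alpha(\bm s,\bm v_\alpha)^2\,\delta_{\lambda_\alpha}.
\end{equation}
This measure converges weakly in probability to a deterministic measure $\mu_s$ (Section \ref{sec:limit}). For a closed set $F\subset\R$, let $Q_N(F)$ be the largest value of $N^{-1}(\bm s,\bm v)^2$ over all unit eigenvectors $\bm v$ with eigenvalue in $F$. Maxima over empty sets are zero.

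\begin{theorem}\label{thm:main}
For every local observable $s$ and every $\lambda\in\B\setminus\Ex$, we have $\mu_s(\{\lambda\})=0$. For every closed $F\subset\B$,
\begin{equation}\label{eq:Q}
Q_N(F)\le\max_{\lambda\in F\cap\Ex}\mu_s(\{\lambda\})+o(1)\qquad\text{in probability.}
\end{equation}
In particular, $Q_N(F)\to0$ in probability if $V$ has no atoms, or if $V=0$ and $K$ has no atoms.
\end{theorem}

For the Anderson model on a random $(m+1)$-regular graph, with $m\ge2$, $|K|=1$ and $V$ uniform on $[-W/2,W/2]$, this covers all energies $|\lambda|<2\sqrt m+W/2$, for every $W>0$. The set $\Ex$ cannot be omitted in general, since finite components of an Erd\H{o}s--R\'enyi graph produce atoms.

The second result concerns the cavity equations of \cite{KTW,SVK}. With a potential included, they read
\begin{equation}\label{eq:rde}
(\omega,h)\overset{d}{=}\Big(\lambda-V-\sum_{\ell=1}^k\frac{K_\ell^2}{\omega_\ell},\ \sum_{\ell=1}^k\frac{K_\ell h_\ell}{\omega_\ell}\Big).
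\end{equation}
Here $k$ has law $(r_k)$, the $(\omega_\ell,h_\ell)$ are copies of $(\omega,h)$, and all the inputs are independent. Let $(\Omega,H)$ be the right-hand side with $k$ drawn from $p$ instead. The predicted eigenvector component is $H/\Omega$, and $\lambda$ is to be fixed by the normalisation $\E(H/\Omega)^2=1$.

\begin{theorem}\label{thm:rde}
Let $\lambda\in\B$. Every solution of \eqref{eq:rde} with values in $(\R\setminus\{0\})\times\R$ satisfies either $h=0$ almost surely or $\E[\,|H/\Omega|;\,\Omega\ne0\,]=\infty$. Thus no solution can be normalised.
\end{theorem}

For Erd\H{o}s--R\'enyi graphs we can also control the exceptional energies, and say where the weight of the constant vector goes.

\begin{theorem}\label{thm:er}
Consider $G(N,c/N)$ with $V=0$.
\begin{enumerate}
\item[(i)] For every $\lambda\ne0$, with $D=\lceil\lambda^2/(4\zeta^2)\rceil$,
\[
\mu_s(\{\lambda\})\le\frac{\|s\|_\infty^2}{c}\,\min\Big\{1,\sqrt{3/D!}\Big\}.
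\]
\item[(ii)] Let $K=1$ and $s=1$. There are absolute constants $\gamma,c_0>0$ such that, for each $c\ge c_0$, some interval $I_c=[\lambda_c-e^{-\gamma c^2},\lambda_c+e^{-\gamma c^2}]$ with $|\lambda_c-c|\le3$ satisfies
\[
\mu_1(I_c)\ge1-\frac4c,\qquad Q_N(I_c)\le c^{-c^2/5}+o(1)\quad\text{in probability.}
\]
\end{enumerate}
\end{theorem}

For example, in the adjacency matrix of $G(N,4/N)$, every unit eigenvector with eigenvalue at least $5$ has squared overlap at most $0.0061+o(1)$ with the normalised constant vector. For the truncated ensembles simulated in \cite{SVK} we obtain the following.

\begin{corollary}\label{cor}
Let $p$ be the Poisson law of parameter $4$ truncated at $k_{\max}=16$, let $V=0$, and let $K>0$. Then every atom of $\mu_s$ lies in $\Ex$. In particular, for $K$ uniform on $[1,3]$ there is no atom other than $0$. The empirical law of the components of a top eigenvector, normalised by $|\bm v|^2=N$, converges to $\delta_0$ in probability.
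\end{corollary}

\section{Cavity fields inside the band}\label{sec:cav}

Throughout this section $\lambda\in\B$. We fix $m\ge2$ with $r_m>0$, $K_0\in\supp K$ and $V_0\in\supp V$ such that
\begin{equation}\label{eq:ell}
|\lambda-V_0|<2|K_0|\sqrt m\le(m+1)|K_0| .
\end{equation}
The M\"obius map
\begin{equation}
\Phi(x)=\frac1{\lambda-V_0-mK_0^2x}
\end{equation}
of $\PP=\R\cup\{\infty\}$ is then elliptic. It has no fixed point in $\PP$ and is conjugate to a rotation.

\subsection{Labelled trees}

The fields produced by an eigenvector need not be defined at every vertex, so we allow a symbol $\dagger$ meaning ``undefined''. A \emph{labelling} assigns to each vertex of a half-tree a label $g\in\PP\cup\{\dagger\}$, possibly using additional randomness, subject to two rules.
\begin{itemize}
\item Given the number $k$ of children of the root, its potential $V$ and the weights $K_1,\dots,K_k$, the labelled subtrees of the children are independent copies of the whole labelled half-tree.
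\item If none of the labels $g_1,\dots,g_k$ of the children is $\dagger$, and at most one is $\infty$, then
\begin{equation}\label{eq:g}
g=\frac1{\lambda-V-\sum_jK_j^2g_j},\qquad\text{with } 1/0=\infty,\ \ 1/\infty=0 .
\end{equation}
\end{itemize}
A vertex, or the half-tree rooted at it, is \emph{proper} if its label is in $\R$. A half-tree is \emph{percolating} if it is proper and contains an infinite ray from the root along which every vertex has only proper children. We denote this event by $\I$. Thus a half-tree is percolating exactly when it is proper, all its children are proper, and one of them is percolating.

\subsection{Regularity of the fields}

We recall some classical facts \cite{BL,BQ}. Let $\theta$ be a compactly supported probability measure on $\mathrm{SL}_2(\R)$ whose support generates a Zariski dense subgroup, and let $M_1,M_2,\dots$ be i.i.d.\ with law $\theta$. There is a unique $\theta$-stationary probability measure $\sigma$ on $\PP$, the Furstenberg measure. It has no atoms, and $M_1\cdots M_nx$ converges to $\sigma$ in law for every $x\in\PP$. The following lemma is proved in Appendix \ref{app}.

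\begin{lemma}\label{lem:smooth}
There is $d_0=d_0(\theta)$ with the following property. If $d\ge d_0$, $\mathcal O\subset(\PP)^d$ is open, and no first partial derivative of $F\in C^2(\mathcal O,\R)$ vanishes anywhere, then the image of $\sigma^{\otimes d}|_{\mathcal O}$ under $F$ is absolutely continuous.
\end{lemma}

\begin{proposition}\label{prop:ac}
For any labelling, the measure $\nu=\Prob(\I,\ g\in\cdot\,)$ is absolutely continuous. Moreover, $q=\Prob(\text{proper but not percolating})$ satisfies $\sum_kkr_kq^{k-1}\le1$.
\end{proposition}

\begin{proof}
Let $\rho=\Prob(\text{proper})$ and $\iota=\Prob(\I)$, and put
\[
\Psi(x)=\sum_kr_k\big(\rho^k-(\rho-x)^k\big),\qquad b=\Psi'(0)=\sum_kkr_k\rho^{k-1}.
\]
The function $\Psi$ is strictly concave on $[0,\rho]$, vanishes at $0$, and satisfies $\iota\le\Psi(\iota)$. If $b\le1$, this forces $\iota=0$ and $q=\rho$, and both claims hold. Assume from now on that $b>1$, so that $\rho>0$.

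\emph{Step 1: random M\"obius maps.} Call a child $j$ of a vertex \emph{admissible} if the vertex has at most $L$ children, $|K_j|\ge1/L$, all siblings of $j$ are proper, and $S=\sum_{i\ne j}K_i^2g_i$ satisfies $|S|\le L$. To such a child we attach the map
\[
M(x)=\frac1{\lambda-V-S-K_j^2x},\qquad\text{with matrix }\ \frac1{|K_j|}\begin{pmatrix}0&1\\-K_j^2&\lambda-V-S\end{pmatrix}\in\mathrm{SL}_2(\R).
\]
Neither admissibility nor $M$ depends on the labelled subtree of $j$. Let $b_L$ be the expected number of admissible children, and define the probability measure $\theta$ by letting $b_L\theta(A)$ be the expected number with $M\in A$. Then $b_L\uparrow b$, the support of $\theta$ is compact, and under $\theta$ the weight $K_j$ is independent of $V+S$.

We claim that $V+S$ is not almost surely constant when there are $m-1$ proper siblings. Otherwise $V=V_0$ almost surely, and $K^2g$ is constant on proper half-trees. If this constant is zero, all proper labels vanish. But then a vertex with $m$ proper children has the real non-zero label $1/(\lambda-V_0)$, a contradiction. If the constant is not zero, then $K^2=K_0^2$ and all proper labels equal some $x\ne0$. A vertex with $m$ proper children has label $\Phi(x)\ne x$, which must therefore be $\infty$. A vertex with one such child and $m-1$ proper children then has label $0\ne x$, again a contradiction.

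Fix $L$ so large that $b_L>1$ and $V+S$ is not constant under $\theta$. The support of $\theta$ contains two maps $M,M'$ with the same weight and different values of $V+S$. Then $M^{-1}M'$ is a non-trivial translation. The Zariski closure of the generated group therefore contains the unipotent subgroup fixing $\infty$, and its conjugate fixing $M(\infty)=0$. These generate $\mathrm{SL}_2(\R)$. Let $\sigma$ be the Furstenberg measure of $\theta$.

\emph{Step 2: $\sigma\ll\nu$.} Let $Z_n$ count the paths $x_0,\dots,x_n$ from the root in which each $x_{i+1}$ is an admissible child of $x_i$ and $x_n$ is proper. By independence, $\E Z_n=\rho b_L^n$. Under the expected counting measure of these paths, divided by $\E Z_n$, the successive maps $M_1,\dots,M_n$ are i.i.d.\ with law $\theta$, and the label $X$ of $x_n$ is an independent proper label. By \eqref{eq:g}, the label of $x_i$ is $M_{i+1}\cdots M_nX$.

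Two paths that separate at depth $i$ have at most $L^2$ choices of their next vertices, after which they lie in independent subtrees. Dropping the other constraints at the vertex of separation gives
\[
\E Z_n^2\le b_L^n+L^2\sum_{i=0}^{n-1}b_L^{\,i}\,b_L^{2(n-i-1)}\le C^2(\E Z_n)^2 ,
\]
with $C$ independent of $n$.

Let $\I_\ell$ be the event that the root is proper and starts a path of length $\ell$ whose vertices have only proper children. By K\H{o}nig's lemma, $\I_\ell\downarrow\I$. If a path counted by $Z_n$ has $x_0,\dots,x_{\ell+1}$ proper, then $\I_\ell$ occurs. Hence, for continuous $\varphi:\PP\to[0,1]$ and $n>\ell+1$, the Cauchy--Schwarz inequality gives
\[
\E\varphi(M_1\cdots M_nX)\le C\,\E[\varphi(g)^2;\I_\ell]^{1/2}+\sum_{i=0}^{\ell+1}\Prob(M_{i+1}\cdots M_nX=\infty).
\]
The last sum tends to zero as $n\to\infty$, because $\sigma(\{\infty\})=0$. Letting then $\ell\to\infty$, we obtain $\int\varphi\,\de\sigma\le C(\int\varphi^2\de\nu)^{1/2}$. By regularity of the measures, $\sigma\ll\nu$.

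\emph{Step 3: an absolutely continuous component.} Choose $n$ with $d=m^n\ge d_0(\theta)$. With positive probability the first $n$ generations form a complete $m$-ary tree. Condition on this event, on the weights of this tree, and on the potentials of its internal vertices. Let $\mathcal O\subset\R^d$ be the open set of labels at depth $n$ for which \eqref{eq:g} gives real labels at all internal vertices. On $\mathcal O$ the root label is a smooth function $F$. Its partial derivatives are products of non-zero factors $K^2g^2$ along paths.

Since $\sigma$ has no atoms, $\sigma^{\otimes d}(\mathcal O)=1$. By Lemma \ref{lem:smooth}, $F_*(\sigma^{\otimes d}|_{\mathcal O})$ is an absolutely continuous probability measure. By Step 2, it is absolutely continuous with respect to $F_*(\nu^{\otimes d}|_{\mathcal O})$. If all $d$ subtrees percolate and their labels lie in $\mathcal O$, the root percolates. So $\nu$ dominates a positive multiple of the average of $F_*(\nu^{\otimes d}|_{\mathcal O})$ over weights and potentials. It follows that the absolutely continuous part of $\nu$ has mass $\iota'>0$.

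\emph{Step 4: no singular component.} Let $\I'\subset\I$ be the event that $g$ also avoids a Lebesgue null set carrying the singular part of $\nu$. It has probability $\iota'$. Consider the event that all children are proper and at least one is in $\I'$. Conditioning on the index of the first such child and on everything but its subtree, we see that the root label has an absolutely continuous law on this event. In particular the root is proper, and so it percolates. Thus $\iota'\ge\Psi(\iota')$.

Since $\Psi(x)/x$ is strictly decreasing and $\iota\le\Psi(\iota)$, we get $\iota'\ge\iota$. Hence $\nu$ is absolutely continuous and $\Psi(\iota)=\iota$. Concavity now gives $\Psi'(\iota)\le1$, which is the second claim.
\end{proof}

\subsection{Failure of normalisation}

\begin{lemma}\label{lem:full}
If $\Prob(\I)>0$, the law of $g$ dominates a positive multiple of the uniform measure on $\PP$.
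\end{lemma}

\begin{proof}
Let $U\subset\PP$ be the open set of points near which such a domination holds. By compactness it suffices to prove $U=\PP$.

On $\I$ the variable $K^2g$ has a density, by Proposition \ref{prop:ac}. The convolution of two bounded integrable functions is continuous. Truncating the density, we see that the law of $V+\sum_{j\le m}K_j^2g_j$ dominates a multiple of Lebesgue measure on some interval. So $U\ne\emptyset$.

If $x_1,\dots,x_m\in U\cap\R$, take $m$ children with labels near $x_1,\dots,x_m$, weights near $K_0$ and potential near $V_0$. This shows that
\begin{equation}\label{eq:mean}
\Phi\big((x_1+\dots+x_m)/m\big)\in U .
\end{equation}
If $\infty\in U$, take one child with label near $\infty$ and weight near $K_0$, and $m-1$ children with bounded real labels. The root label is the image of the first label under a map from a compact family of M\"obius maps sending $\infty$ to $0$. So $\Phi(\infty)=0\in U$. Altogether $\Phi(U)\subset U$.

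If the rotation $\Phi$ has infinite order, this gives $U=\PP$. If it has finite order, then $\Phi(U)=U$, and by \eqref{eq:mean} the set $U\cap\R$ is closed under averages of $m$ points. Its closure in $\R$ therefore has no gaps and is an interval. For $y$ in the interior of this interval, the sets $U$ and $\{x:my-(m-1)x\in U\}$ are open and dense near $y$. They meet, so $y\in U$. Thus $U\cap\R$ is an open interval, and $U$ is either $\PP$ or a proper open arc. The endpoints of an invariant arc would be fixed by the orientation-preserving map $\Phi$, which is impossible.
\end{proof}

Suppose now that each proper vertex also carries a real \emph{amplitude} $\psi$. We require that the first rule for labellings holds with the amplitudes included, and that
\begin{equation}\label{eq:psi}
\psi=g\sum_jK_j\psi_j
\end{equation}
whenever a vertex and all its children are proper. When all branches of the root of $T$ are proper, we set
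\begin{equation}\label{eq:OH}
\Omega=\lambda-V-\sum_jK_j^2g_j,\qquad H=\sum_jK_j\psi_j .
\end{equation}

\begin{proposition}\label{prop:res}
If $\Prob(\I)>0$ and $\E[\,|H/\Omega|;\ \text{all branches proper},\ \Omega\ne0\,]<\infty$, then $\psi=0$ almost surely on proper half-trees.
\end{proposition}

\begin{proof}
Condition on the root having $m+1$ branches, all proper. The pairs $(Y_j,W_j)=(K_j^2g_j,K_j\psi_j)$ are then i.i.d. By Lemma \ref{lem:full}, the law of $Y_j$ dominates a positive multiple of Lebesgue measure on each compact set. Let $\pi_y$ be the conditional law of $W_j$ given $Y_j=y$.

Put $y_0=\lambda-V-\sum_{j\ge2}Y_j$ and $w_0=-\sum_{j\ge2}W_j$. By Fubini's theorem, almost surely
\[
\int_{y_0-1}^{y_0+1}\frac{\de y}{|y-y_0|}\int|w-w_0|\,\pi_y(\de w)<\infty .
\]
Hence the average of $\pi_y$ over $|y-y_0|<\varepsilon$ converges weakly to $\delta_{w_0}$ as $\varepsilon\to0$. By Lebesgue's differentiation theorem, this average converges to $\pi_{y_0}$ for Lebesgue-almost every $y_0$. Let $Y_2$ range over Lebesgue-typical values. We find that $\pi_y=\delta_{\varphi(y)}$ for almost every $y$, with $\varphi$ measurable, and that almost surely
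\begin{equation}\label{eq:pex}
\varphi(y)+\varphi\Big(\lambda-V-y-\sum_{j\ge3}Y_j\Big)+\sum_{j\ge3}W_j=0\qquad\text{for Lebesgue-almost every }y .
\end{equation}

Since $m+1\ge3$, we may also let $Y_3=y'$ be Lebesgue-typical and fix the remaining variables. Then $\varphi(y)+\varphi(y')+\varphi(C-y-y')$ is almost everywhere constant, for some $C$. Comparing two values of $y'$ shows that, for almost every $t$, the function $\varphi(\cdot+t)-\varphi$ is almost everywhere constant. Such $t$ form a group, so this holds for every $t$. The constant is measurable and additive in $t$, hence linear. Therefore $\varphi(y)=\alpha y+\beta$ almost everywhere.

Equation \eqref{eq:pex} now becomes
\[
\alpha(\lambda-V)+2\beta+\sum_{j\ge3}(W_j-\alpha Y_j)=0\qquad\text{almost surely.}
\]
The summands are independent, so each is constant. Hence
\begin{equation}\label{eq:aff}
K\psi=\alpha K^2g+\beta,\qquad\alpha(\lambda-V)+(m+1)\beta=0 .
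\end{equation}
If $\alpha=0$, then $\beta=0$ and $\psi=0$, as claimed.

Suppose $\alpha\ne0$. Then $V=V_0$. Since $K$ is independent of $(g,\psi)$ and $g$ is not constant, the relation $\psi=\alpha Kg+\beta/K$ forces $K=K_0$. At a proper vertex with $m$ proper children, \eqref{eq:g}, \eqref{eq:psi} and \eqref{eq:aff} give
\[
\psi=g\big(\alpha(\lambda-V_0-1/g)+m\beta\big)=-\beta g-\alpha .
\]
The label of such a vertex is not constant, so $\beta=-\alpha K_0$. By \eqref{eq:aff}, $\lambda-V_0=(m+1)K_0$, contradicting \eqref{eq:ell}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rde}]
By Kolmogorov's extension theorem, a solution of \eqref{eq:rde} defines fields $(\omega,h)$ at all vertices of a half-tree, satisfying the recursion and with i.i.d.\ subtrees \cite{AlB}. Put $g=1/\omega$ and $\psi=h/\omega$. Every vertex is proper, and $\I$ is the event that the half-tree is infinite. If $\Prob(\I)=0$, then $h=0$ by induction from the leaves. Otherwise Proposition \ref{prop:res} applies.
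\end{proof}

\section{From eigenvectors to cavity fields}\label{sec:eig}

\subsection{Thermodynamic limit}\label{sec:limit}

The tree $T$ is unimodular \cite{AL}. In particular, a property that holds almost surely at the root holds almost surely at every vertex. Its operator $J_T$ is almost surely essentially self-adjoint on $\ell^2(T)$ \cite[Lemma 3.1]{Bor}, and so are those of its branches. We write $s_T(x)$ for the observable at $x\in T$, and $G_T(z)=(z-J_T)^{-1}$.

The $n$-th moment of $\mu_{s,N}$ is $N^{-1}(\bm s,J^n\bm s)$, the average over vertices of a local function with uniformly bounded second moment. By local convergence it tends in probability to $\E[s_T(o)(J_T^ns_T)(o)]$. H\"older's inequality and unimodularity bound this limit by $\|s\|_\infty^2C^n\,\E(1+\deg o)^n$, so Carleman's condition holds. Thus $\mu_{s,N}$ converges weakly in probability to the unique measure $\mu_s$ with these moments.

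A closed set $F$ can be covered by finitely many closed intervals, each of $\mu_s$-mass at most $\max_{\lambda\in F}\mu_s(\{\lambda\})+\varepsilon$. The portmanteau theorem therefore gives
\begin{equation}\label{eq:Qgen}
Q_N(F)\le\max_{\lambda\in F}\mu_s(\{\lambda\})+o(1)\qquad\text{in probability.}
\end{equation}
It remains to study the atoms of $\mu_s$. For this we use the response of the tree to the source $s$,
\begin{equation}\label{eq:chi}
\chi_T(x;z)=\sum_{w\in T}G_T(x,w;z)\,s_T(w).
\end{equation}
The resolvent of a tree factorises along paths, so $|G_T(x,w;z)|\le\zeta^n/|\mathrm{Im}\,z|^{n+1}$ at distance $n$. The number of vertices at distance $n$ from $o$ has $L^2$ norm at most $C^n$. Hence the series for $\chi(z)=\chi_T(o;z)$ converges absolutely, almost surely and in $L^2(\Prob)$, when $|\mathrm{Im}\,z|$ exceeds some $\eta_0$.

\begin{lemma}\label{lem:f}
The function $\chi$ extends holomorphically to $\mathbb C\setminus\R$. For each $\lambda\in\R$, the limit $f(o)=\lim_{\eta\downarrow0}\im\eta\,\chi(\lambda+\im\eta)$ exists in $L^2(\Prob)$ and is real. The resulting function $f$ on $T$ satisfies $J_Tf=\lambda f$ pointwise, and
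\begin{equation}\label{eq:mass}
\mu_s(\{\lambda\})=\E f(o)^2=\E[s_T(o)f(o)]\le\|s\|_\infty^2\,\Prob(f(o)\ne0).
\end{equation}
\end{lemma}

\begin{proof}
Let $J^{(n)}$ be obtained by deleting the edges that touch a vertex of degree greater than $n$. It acts on functions of the rooted tree by $(J^{(n)}\phi)(T,o)=\sum_xJ^{(n)}_{ox}\phi(T,x)$. By unimodularity this is a bounded self-adjoint operator on $L^2(\Prob)$.

The vector $\chi^{(n)}(z)=(z-J^{(n)})^{-1}s$ is given by \eqref{eq:chi} with the truncated resolvent. This follows from the Neumann series for large $|z|$, and then by analyticity for $|\mathrm{Im}\,z|>\eta_0$. In this region $\chi^{(n)}\to\chi$ in $L^2$, by strong resolvent convergence and dominated convergence. Since $\|\chi^{(n)}(z)\|_2\le\|s\|_\infty/|\mathrm{Im}\,z|$, Vitali's theorem extends the convergence to $\mathbb C\setminus\R$.

The spectral measure of $s$ for $J^{(n)}$ converges to $\mu_s$, because its moments do. Therefore $\chi(\bar z)=\overline{\chi(z)}$ and
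\[
\E[\chi(z)\chi(z')]=\int\frac{\mu_s(\de x)}{(z-x)(z'-x)},\qquad\E[s_T(o)\chi(z)]=\int\frac{\mu_s(\de x)}{z-x}.
\]
The function $\im\eta/(\lambda+\im\eta-x)$ and its conjugate both tend to the indicator of $\{\lambda\}$ in $L^2(\mu_s)$. This proves that $f(o)$ exists and is real, and gives the equalities in \eqref{eq:mass}. The inequality follows by Cauchy--Schwarz.

Expanding in local power series, we may choose a version of $\chi$ that is almost surely holomorphic. The pointwise identity $(z-J_T)\chi_T=s_T$ then extends from large $|\mathrm{Im}\,z|$ to $\mathbb C\setminus\R$. Multiplying by $\im\eta$ and taking an almost surely convergent subsequence gives $J_Tf=\lambda f$.
\end{proof}

\subsection{Cavity decomposition}

Fix $\lambda\in\R$ and $z_n=\lambda+\im\eta_n$, with $\eta_n\downarrow0$ chosen so that $\im\eta_n\chi(z_n)\to f(o)$ almost surely. For a half-tree $\tau$ with root $x$, let $g_\tau(z)=G_\tau(x,x;z)$. Define its label $g(\tau)$ as the limit of $g_\tau(z_n)$ on the Riemann sphere, if this limit exists and lies in $\PP$, and as $\dagger$ otherwise. The Schur complement formula shows that this is a labelling.

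Cutting an edge $\{x,y\}$ of weight $K$ leaves a half-tree $\tau$ rooted at $x$ and a half-tree $\tau'$ rooted at $y$. A property holds almost surely at all edges of $T$ if and only if it holds almost surely when $\tau,K,\tau'$ are sampled independently. We call $(K,\tau')$ the \emph{exterior} of $\tau$.

\begin{lemma}\label{lem:cav}
(a) There is a real function $\psi$ of proper half-trees such that, almost surely when $\tau$ is proper,
\begin{equation}\label{eq:cavity}
f(x)=\psi(\tau)+g(\tau)Kf(y).
\end{equation}
It satisfies \eqref{eq:psi}, and $\Omega f(o)=H$ when all branches of $o$ are proper.

(b) There is a constant $f_0$ such that almost surely $f(y)=f_0$ at every vertex $y$ with an improper branch. We take $f_0=0$ if almost all half-trees are proper.
\end{lemma}

\begin{proof}
The resolvent identity gives $G_T(x,w)=G_\tau(x,w)\mathbf 1_{w\in\tau}+g_\tau KG_T(y,w)$. Summing against $s_T$ for $\mathrm{Im}\,z>\eta_0$, we get
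\begin{equation}\label{eq:res}
\chi_T(x;z)-g_\tau(z)K\chi_T(y;z)-R(z)=\chi_\tau(x;z),
\end{equation}
where $R(z)=\sum_{w\in\tau}G_\tau(x,w;z)\,(s_T(w)-s_\tau(w))$. This sum is finite because $s$ is local. The left-hand side of \eqref{eq:res} is holomorphic in the upper half-plane. So $\chi_\tau(x;z)$ has a continuation there, which by uniqueness depends only on $\tau$.

As $\eta\downarrow0$, $\im\eta G_\tau(x,w;\lambda+\im\eta)$ tends to the real number $P(x,w)$, where $P$ projects onto the $\ell^2$ kernel of $J_\tau-\lambda$. Thus $\im\eta_nR(z_n)$ has a real limit. If $\tau$ is proper, then $P(x,x)=0$, hence $P(x,w)=0$ for all $w$, and the limit is zero. Multiplying \eqref{eq:res} by $\im\eta_n$ then proves \eqref{eq:cavity}, with $\psi(\tau)=\lim\im\eta_n\chi_\tau(x;z_n)$. Inserting \eqref{eq:cavity} into $J_Tf=\lambda f$ at $x$ and at $o$ gives the rest of (a).

For (b), suppose that, given $\tau$, the quantity $Kf(y)$ is not almost surely constant. Write \eqref{eq:res} for two exteriors with different values of $Kf(y)$, subtract, and multiply by $\im\eta_n$. The right-hand sides cancel, and we conclude that $g_\tau(z_n)$ has a real limit. So for almost every improper $\tau$, we have $Kf(y)=a(\tau)$ for some function $a$.

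With positive probability the root has at least two branches. If two of them, $\tau_1$ and $\tau_2$, are improper, then $a(\tau_1)/K_1=f(o)=a(\tau_2)/K_2$. Two independent variables that are almost surely equal are constant, which proves (b).
\end{proof}

\begin{lemma}\label{lem:f0}
We have $f_0=0$ if $\lambda\in\B\setminus\Ex$. For Erd\H{o}s--R\'enyi graphs, $f_0=0$ for every $\lambda$.
\end{lemma}

\begin{proof}
In the Erd\H{o}s--R\'enyi case a half-tree has the same law as $T$, so $\im\eta_n\chi_\tau(x;z_n)$ almost surely has a real limit. If $f(y)\ne0$, then \eqref{eq:res} shows that $g_\tau(z_n)$ has a real limit too. Hence $f_0=0$.

Now let $\lambda\in\B$ and suppose $f_0\ne0$. Then improper half-trees have positive probability. We show that $\lambda\in\Ex$.

Let $\mathcal N$ be the set of half-trees that have an improper child and a label other than $0$. For $\tau\in\mathcal N$ we have $f(x)=f_0$, and we claim that $f(y)=f_0$ as well. If $\tau$ is improper, this is Lemma \ref{lem:cav}(b). If $\tau$ is proper, \eqref{eq:cavity} shows that $Kf(y)$ does not depend on the exterior. It equals $Kf_0$ when $y$ has an improper branch, an event of positive probability independent of $K$. The claim follows.

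If $\Prob(\mathcal N)>0$, the eigenvalue equation at a root with $m+1$ branches in $\mathcal N$ gives $\lambda-V=K_1+\dots+K_{m+1}$ almost surely. By independence $V$ and $K$ are then constant, contradicting \eqref{eq:ell}. So almost surely every vertex with an improper child has label $0$.

An improper half-tree $\tau$ therefore has only proper children, and $\lambda-V-\sum_jK_j^2g_j=0$ at its root $x$. By Proposition \ref{prop:ac}, this equality almost surely excludes a percolating child. Let $\mathcal C$ be the connected component of $x$ in the set of vertices of $\tau$ having only proper children. It is finite by K\H{o}nig's lemma, and the children of its vertices that lie outside it have label $0$. Define $\phi(x)=1$ and $\phi(w)=g_wK_{ww'}\phi(w')$ for $w\in\mathcal C$ with parent $w'$. By \eqref{eq:g}, $\phi$ is an eigenvector of $J$ restricted to $\mathcal C$, with eigenvalue $\lambda$. Thus $\lambda\in\Ex$.
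\end{proof}

\subsection{Absence of embedded atoms}

\begin{proposition}\label{prop:finite}
Let $\lambda\in\B$ and $f_0=0$. Almost surely, all branches of a vertex with $f\ne0$ are proper and not percolating. Each connected component of $\{f\ne0\}$ is a finite tree having $\lambda$ as an eigenvalue.
\end{proposition}

\begin{proof}
We first show that $\psi=0$ on proper half-trees. Suppose $\tau$ is proper and has an improper child. Then $f(x)=0$, and $f(y)=0$ for a set of exteriors of positive probability. So $\psi(\tau)=0$ by \eqref{eq:cavity}. Hence a proper half-tree with $\psi\ne0$ has only proper children, and by \eqref{eq:psi} one of them has $\psi\ne0$. Iterating, we see that it percolates. This settles the case $\Prob(\I)=0$. If $\Prob(\I)>0$, we apply Proposition \ref{prop:res}, since $H/\Omega=f(o)$ is square integrable.

Now suppose $f(o)\ne0$. All branches are proper because $f_0=0$. Then $\Omega f(o)=H=0$, so $\Omega=0$. By Proposition \ref{prop:ac}, almost surely no branch percolates. The same conclusion holds at every vertex.

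An infinite ray in $\{f\ne0\}$ would make a branch of its first vertex percolating. So the components are finite, and the restriction of $f$ to each of them is an eigenvector.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\lambda\in\B\setminus\Ex$. Lemma \ref{lem:f0}, Proposition \ref{prop:finite} and the definition of $\Ex$ give $f=0$ almost surely. So $\mu_s(\{\lambda\})=0$ by \eqref{eq:mass}. The bound \eqref{eq:Q} follows from \eqref{eq:Qgen}. In the last two cases of the theorem, $\B\cap\Ex=\emptyset$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Erd\H{o}s--R\'enyi graph: exceptional energies}

\begin{proof}[Proof of Theorem \ref{thm:er}(i)]
By Lemma \ref{lem:f0}, Proposition \ref{prop:finite} applies at every $\lambda\ne0$. Let $\mathcal S$ be the set of proper non-percolating half-trees, and let $\mathcal T$ be the set of half-trees all of whose children are in $\mathcal S$. For Poisson offspring, the second part of Proposition \ref{prop:ac} says that
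\begin{equation}\label{eq:sub}
c\,\Prob(\mathcal T)=c\,e^{-c(1-q)}\le1 .
\end{equation}
For $\tau\in\mathcal T$, its \emph{core} consists of the root and the vertices reached from it through vertices whose subtrees lie in $\mathcal T\cap\mathcal S$. Let $\mathcal D\subset\mathcal T$ be the event that some vertex of the core has at least $D$ children in the core.

If $f(o)\ne0$, then $T\in\mathcal T$, and its core contains the component of $o$ in $\{f\ne0\}$. This component has eigenvalue $\lambda$. A rooted tree with at most $n$ children per vertex has norm at most $2\zeta\sqrt n$, so some vertex of the component has at least $D$ children in it. Hence $\Prob(f(o)\ne0)\le\Prob(\mathcal D)$.

Put $w=c\,\Prob(\mathcal D)$, so that $w\le1$ by \eqref{eq:sub}. Given $\mathcal T$, the number of children in $\mathcal T\cap\mathcal S$ is Poisson with mean at most $1$. It is at least $D$ with probability at most $1/D!$. The number of children in $\mathcal D\cap\mathcal S$ is Poisson with mean at most $w$. On $\mathcal D$, either the first number is at least $D$ or the second is positive. Using \eqref{eq:sub} again,
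\[
w\le\frac1{D!}+1-e^{-w}.
\]
Since $w-1+e^{-w}\ge w^2/3$ on $[0,1]$, we get $w\le\sqrt{3/D!}$. The claim follows from \eqref{eq:mass}.
\end{proof}

\subsection{Erd\H{o}s--R\'enyi graph: the Perron resonance}

We use a theorem of Le, Levina and Vershynin \cite[Theorem 2.1]{LLV}. Let $A$ be the adjacency matrix of $G(N,c/N)$. With probability at least $1-1/N$, the following holds. If $A'$ is obtained by deleting edges incident to a set of at most $10N/c$ vertices, and has maximal degree $d'$, then $\|A'-\E A\|\le C(\sqrt c+\sqrt{d'})$, with $C$ an absolute constant.

\begin{proof}[Proof of Theorem \ref{thm:er}(ii)]
All estimates below hold for large fixed $c$, with probability tending to one as $N\to\infty$. Let $\bm e=N^{-1/2}(1,\dots,1)$. Call a vertex a hub if its degree $k_i$ exceeds $\varepsilon c^2$, where $\varepsilon\le1/2$ is a small absolute constant. Let $A'$ be obtained by deleting all edges at hubs, and let $\delta_i$ be the number of edges deleted at $i$. The law of large numbers and the Poisson tail bound give
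\begin{equation}\label{eq:del}
\sum_i\delta_i^2\le2\sum_{\text{hubs}}k_i^2\le Nc^{-\varepsilon c^2/2}.
\end{equation}

For $\varepsilon$ small enough, the quoted theorem gives $\|A'-c\,\bm e\bm e^T\|\le c/10$. So $A'$ has one eigenvalue $\lambda'\in[0.9c,1.1c]$, and all its other eigenvalues have modulus at most $c/10$. Let $\bm e'$ be the projection of $\bm e$ onto the top eigenvector of $A'$. The degrees have variance $c$ in the limit, so by \eqref{eq:del} we have $|(A'-c)\bm e|^2\le2c$. Hence $|\bm e-\bm e'|^2\le2c/(0.9c)^2\le3/c$.

Put $n=\lfloor\varepsilon c^2/8\rfloor$ and $\bm w=(A'/\lambda')^n\bm e$. Then $|\bm w-\bm e'|\le9^{-n}$ and $|(A'-\lambda')\bm w|\le2c\,9^{-n}$. The row sums of $A'/\lambda'$ are at most $c$, so $\|\bm w\|_\infty\le c^nN^{-1/2}$. By \eqref{eq:del}, $|(A-A')\bm w|\le c^{-\varepsilon c^2/8}$. Thus
\[
|(A-\lambda')\bm w|\le e^{-3\gamma c^2}
\]
for an absolute $\gamma>0$. If $\Pi$ is the spectral projection of $A$ onto $\{|x-\lambda'|>e^{-2\gamma c^2}\}$, then
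\[
|\Pi\bm e|\le|\bm e-\bm w|+|\Pi\bm w|\le\sqrt{3/c}+9^{-n}+e^{-\gamma c^2}\le2/\sqrt c .
\]

Choose a subsequence of sizes and realisations along which these estimates hold, $\mu_{1,N}\to\mu_1$, and $\lambda'$ converges to some $\lambda_c$. The portmanteau theorem gives $\mu_1(I_c)\ge1-4/c$. The measure $\mu_1$ has mean $c$ and variance $c$. By Cauchy--Schwarz on the complement of $I_c$, we have $|\int_{I_c}(x-c)\,\mu_1(\de x)|\le2$. Hence $|\lambda_c-c|\le3$ for large $c$.

Finally, on $I_c$ we have $D\ge(c-4)^2/4$. By part (i) and Stirling's formula, each atom there has mass at most $c^{-(1/4-o(1))c^2}\le c^{-c^2/5}$. Now apply \eqref{eq:Qgen}.
\end{proof}

\subsection{Truncated Poisson degrees}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $m=15$ and $\lambda_*=2\zeta\sqrt m$. In view of Theorem \ref{thm:main}, the first claim follows if there is no atom with $|\lambda|\ge\lambda_*$.

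Induction on finite truncations gives $|g_\tau(z)|\le1/(\zeta\sqrt m)$ for non-real $z$ with $|z|\ge\lambda_*$. Since $\|J_\tau\|\le\lambda_*$, monotone and dominated convergence show that $g_\tau(\lambda+\im\eta)$ has a real limit. So all half-trees are proper, and $\psi$ is integrable by \eqref{eq:cavity}. By \eqref{eq:g}, a vertex with $k$ children has $|g|\le\sqrt m/(\zeta(2m-k))$. Then \eqref{eq:psi} gives $\E|\psi|\le\kappa\,\E|\psi|$, where
\[
\kappa=\sum_kr_k\frac{k\sqrt m}{2m-k}\le\sqrt m\sum_kr_k\Big(\frac k{2m}+\frac{k^2}{2m^2}\Big)\le\sqrt{15}\Big(\frac4{30}+\frac{20}{450}\Big)<0.7 .
\]
Here we used that $(r_k)$ is the Poisson law of mean $4$ conditioned on $k\le15$. Hence $\psi=0$ and $\Omega f(o)=0$. Since $|\Omega|\ge\lambda_*-(m+1)\zeta/\sqrt m>0$, we get $f=0$.

With probability tending to one, the graph contains a complete $m$-ary tree of any fixed depth with all weights close to $\zeta$. So the top eigenvalue is at least $\lambda_*-o(1)$. If $\bm v$ is a top eigenvector, so is $(|v_i|)_i$, because $K>0$. For $|\bm v|^2=N$ and any $\varepsilon>0$, \eqref{eq:Qgen} now gives
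\[
\Big(\frac1N\sum_i|v_i|\Big)^2\le\mu_1\big([\lambda_*-\varepsilon,\lambda_*)\big)+o(1).
\]
The first term on the right tends to zero with $\varepsilon$, which proves the last claim.
\end{proof}

\section{Conclusions}\label{sec:con}

Inside the band $\B$, the cavity equations for an extended eigenvector have no normalisable solution. The matrix itself has no eigenvector there that is macroscopically correlated with a local observable, except possibly near eigenvalues of finite subtrees. For the two truncated Poisson ensembles considered above, the eigenvector densities computed in \cite{SVK} are therefore not the limits of the top eigenvector's empirical law as $N\to\infty$.

Theorem \ref{thm:er}(ii) suggests why such calculations nevertheless match simulations so well. The resonance is extremely narrow, and the hubs responsible for its width are too rare to appear in a sample or population of moderate size. This interpretation is heuristic, and our bound on the width is proved only for Erd\H{o}s--R\'enyi adjacency matrices with large $c$.

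We have not determined the line shape of the resonance, nor the sample size at which it begins to be resolved. Our results also do not exclude extended eigenvectors that are uncorrelated with every local observable, such as those expected in a delocalised phase.

\appendix
\section{Smooth images of products of Furstenberg measures}\label{app}

We prove Lemma \ref{lem:smooth}, identifying $\PP$ with $\R/\pi\mathbb Z$ by the angle of a line. We use three published facts about a compactly supported Zariski dense $\theta$.
\begin{itemize}
\item Almost surely $\|M_1\cdots M_n\|\to\infty$ (Furstenberg; see \cite{BL}).
\item There are $C,\alpha_0>0$ such that $\sigma(I)\le C|I|^{\alpha_0}$ for every arc $I$ (Guivarc'h; see \cite{BQ}).
\item There are $\epsilon_0,\epsilon_1>0$ such that, for all large $\xi$,
\begin{equation}\label{eq:Li}
\Big|\int e^{\im\xi\varphi}\,r\,\de\sigma\Big|\le\xi^{-\epsilon_1}
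\end{equation}
for all real $\varphi\in C^2(\PP)$ and real Lipschitz $r$ with $\|r\|_\infty\le1$, $|\varphi'|\ge\xi^{-\epsilon_0}$ on $\supp r$, and $\|\varphi\|_{C^2}+\mathrm{Lip}(r)\le\xi^{\epsilon_0}$ (Li \cite[Theorem 1.5]{Li}).
\end{itemize}

\emph{Step 1: Fourier decay on short arcs.} We claim that there is $\delta=\delta(\theta)>0$ with the following property. For fixed $a\ge1$ and all large $t$, a point with law $\sigma$ can be written as $X=Z+\Delta$, where $Z$ is measurable with respect to some $\sigma$-field $\mathcal G$, and
\begin{equation}\label{eq:loc}
|\Delta|\le t^{-0.85},\qquad\E\sup_{t/a\le|t'|\le at}\big|\E[e^{\im t'\Delta}\mid\mathcal G]\big|\le C_at^{-\delta}.
\end{equation}

Let $w=M_1\cdots M_n$, stopped at the first $n$ for which $\Lambda=\|w\|^2\ge t^{0.9}$. Since $\theta$ has compact support, $\Lambda\le Ct^{0.9}$. Let $Y$ be independent of $w$ with law $\sigma$. The measures $(M_1\cdots M_n)_*\sigma$ form a bounded martingale, so by optional stopping $X=w(Y)$ has law $\sigma$.

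By the singular value decomposition there are angles $\alpha,\beta$, depending on $w$, such that
\[
w(y)=\alpha+\varphi(y)/\Lambda,\qquad\varphi(y)=\Lambda\arctan\big(\Lambda^{-1}\tan(y-\beta)\big),\qquad|y-\beta|<\pi/2 .
\]
Here $\varphi'(y)=(\cos^2(y-\beta)+\Lambda^{-2}\sin^2(y-\beta))^{-1}\ge1$.

Put $\ell=t^{-\min(\epsilon_0,1)/40}$. Choose $r:\PP\to[0,1]$ equal to $1$ for $|y-\beta|\le\pi/2-3\ell$, supported in $|y-\beta|\le\pi/2-2\ell$, and with $\mathrm{Lip}(r)\le C/\ell$. Multiply $\varphi$ by a smooth cutoff that equals $1$ near $\supp r$ and vanishes for $|y-\beta|\ge\pi/2-\ell$. Then $\|\varphi\|_{C^2}+\mathrm{Lip}(r)\le C\ell^{-3}$. For $|t'|\ge t/a$, the frequency $\xi=|t'|/\Lambda$ is at least $t^{0.1}/(Ca)$, and so $C\ell^{-3}\le\xi^{\epsilon_0}$ for large $t$. By \eqref{eq:Li}, uniformly in $w$,
\begin{equation}\label{eq:good}
\Big|\int e^{\im t'\varphi/\Lambda}\,r\,\de\sigma\Big|\le C_at^{-\epsilon_1/10}.
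\end{equation}

Toss a coin with success probability $r(Y)$. On success, set $Z=\alpha$ and $\Delta=\varphi(Y)/\Lambda$, so that $|\Delta|\le C/(\ell\Lambda)\le t^{-0.85}$. On failure, set $Z=X$ and $\Delta=0$. Let $\mathcal G$ be generated by $w$, the coin and $Z$. Success contributes at most the right-hand side of \eqref{eq:good} to the expectation in \eqref{eq:loc}. Failure has probability at most $C\ell^{\alpha_0}$. This proves the claim.

\emph{Step 2: linearisation.} Let $d\ge d_0=1/\delta$, and let $\phi\ge0$ be smooth with compact support in $\mathcal O$. Choose $a$ such that $1/a\le|\partial_iF|\le a$ on $\supp\phi$ for all $i$. Take $d$ independent copies $X_i=Z_i+\Delta_i$ of the construction above. Taylor's formula gives
\[
\E\big[\phi(\bm X)e^{\im tF(\bm X)}\big]=\E\Big[\phi(\bm Z)e^{\im tF(\bm Z)}\prod_{i=1}^de^{\im t\,\partial_iF(\bm Z)\Delta_i}\Big]+O(t^{-0.7}).
\]
Given $\mathcal G_1,\dots,\mathcal G_d$, the frequencies $t\,\partial_iF(\bm Z)$ are fixed and the $\Delta_i$ are independent. By \eqref{eq:loc} and the independence of the copies, the first term has modulus at most $\|\phi\|_\infty(C_at^{-\delta})^d=O(1/t)$.

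The Fourier transform of $F_*(\phi\,\sigma^{\otimes d})$ is therefore $O(|t|^{-0.7})$, and so square integrable. By Plancherel's theorem this measure has a density. Letting $\phi$ increase to the indicator of $\mathcal O$ proves Lemma \ref{lem:smooth}. \qed

\end{document}
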